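# A Short Proof of a Corrected Excess Risk Bound for Bilinear Hotspot Detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lithography hotspots can be detected by a matrix classifier trained with the hinge loss under a weighted nuclear norm constraint. Zhang, Zhu, Li, Young and Yu stated an excess risk bound for this classifier with standard Gaussian features. Their statement is false in general, because its confidence term ignores the size of the constraint set. In this paper, we give a short proof of a corrected bound for independent samples and no bias term. The leading term is unchanged, and the confidence term gains a scale factor whose order is necessary. The proof uses no symmetrization, contraction or concentration theorem, and the only non-elementary result it quotes is Slepian's lemma. In the same model, we recover the published inequality exactly when the constraint set is small, or when the failure probability is not exponentially small in the dimensions.

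## 1. INTRODUCTION

Some circuit layout patterns print badly, and a learned detector can find them much faster than lithography simulation. The paper [1] encodes each pattern as a $d_1\times d_2$ matrix and learns a classifier matrix whose nuclear norm, with weights $w_i$, is at most $B$. Put

$$r=B\max_i\frac1{w_i},\qquad D=\sqrt{d_1}+\sqrt{d_2}.$$

For $n$ Gaussian samples and a loss with Lipschitz constant $L$, Theorem 1 of [1] asserts that the excess risk $\mathcal E$ satisfies

$$\mathcal E\le \frac{2LrD}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}\quad\text{with probability at least }1-\delta. \tag{1}$$

Bounds of this kind usually come from Rademacher complexity [2]. The paper [3] develops this method for the trace norm, but it assumes a loss with values in $[0,1]$. The paper [4] states a bound of nearly the form (1) for Gaussian tensors. The proof in [1] follows [3] and applies the inequalities of Hoeffding and McDiarmid. However, the hinge loss of a Gaussian sample is unbounded, and (1) turns out to be false without further restrictions.

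Unbounded losses can be handled with more machinery. The papers [5, 6] replace McDiarmid's inequality by versions for sub-Gaussian or sub-exponential variables. The shortest route known to us chains four theorems: symmetrization and contraction for exponential moments [7], Gaussian concentration, and Gordon's bound on the spectral norm [8, 9].

We instead replace each centered loss directly by a linear function of its feature matrix. After $n$ replacements, a single Gaussian matrix remains. Our contributions, for the independent Gaussian model of Section 2, are as follows.

- A short proof is given of (1) with its last term multiplied by $8Lr$, for all positive weights, label distributions, $n$ and $\delta$.
- Inequality (1) itself is proved when $Lr\le1/8$ or $\ln(2/\delta)\le D^2/47$.
- Counterexamples for the hinge loss show that (1) can fail, and that a factor of order $Lr$ is needed in general.

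Section 2 fixes the model. Sections 3 and 4 contain the whole proof of the corrected bound. Section 5 compares it with the published bound and with existing proofs, and Section 6 concludes.

## 2. PRELIMINARIES

We begin with the samples and the quantity to be bounded.

**Definition 1 (Samples).** *A sample is a pair $Z=(\mathbf X,y)$, where $\mathbf X\in\mathbb R^{d_1\times d_2}$ has independent $N(0,1)$ entries and $y\in\{-1,1\}$ may depend on $\mathbf X$ in any way. The training samples $Z_1,\dots,Z_n$ are independent copies of $Z$.*

**Definition 2 (Excess Risk).** *Let $\ell(y,\cdot)$ be $L$-Lipschitz for each $y$, and set*

$$R(\mathbf W)=\mathbb E\,\ell(y,\langle\mathbf W,\mathbf X\rangle),\qquad \hat R(\mathbf W)=\frac1n\sum_{i=1}^n\ell(y_i,\langle\mathbf W,\mathbf X_i\rangle).$$

*Let $\mathbf W^o$ minimize $R$, and let $\hat{\mathbf W}$ be any measurable minimizer of $\hat R$, both over $K=\{\mathbf W:\sum_i w_i\sigma_i(\mathbf W)\le B\}$. The excess risk is $\mathcal E=R(\hat{\mathbf W})-R(\mathbf W^o)\ge0$.*

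Here $\langle\mathbf W,\mathbf X\rangle=\mathrm{tr}(\mathbf W^\top\mathbf X)$, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The numbers $B$, $L$ and $w_i$ are positive, and $0<\delta<1$. The set $K$ is compact but need not be convex. The hinge loss $\ell(y,t)=(1-yt)_+$ has $L=1$.

The paper [1] removes the bias by subtracting the sample mean, and then treats the centered samples as independent standard Gaussians. Definition 1 is thus the model in which its proof works, and it is also the model of [4]. Literal centering is discussed in Sections 4 and 5.1.

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\mathbf G$ for a matrix distributed as $\mathbf X$. Maxima over $\mathbf W$ are taken in $K$. Every $\mathbf W\in K$ has $\sum_i\sigma_i(\mathbf W)\le r$, so its singular value decomposition gives

$$\|\mathbf W\|_F\le r,\qquad |\langle\mathbf W,\mathbf M\rangle|\le r\|\mathbf M\|\quad\text{for all }\mathbf M. \tag{2}$$

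## 3. SAMPLE REPLACEMENT

In this section, we first replace one loss term by a linear term, and then estimate the linear problem.

### 3.1 One Training Sample

Define

$$f_{\mathbf W}(Z)=\ell(y,\langle\mathbf W^o,\mathbf X\rangle)-\ell(y,\langle\mathbf W,\mathbf X\rangle),\qquad g_{\mathbf W}(Z)=L\langle\mathbf W-\mathbf W^o,\mathbf X\rangle .$$

The Lipschitz condition gives

$$|f_{\mathbf W}|\le|g_{\mathbf W}|,\qquad |f_{\mathbf W}-f_{\mathbf V}|\le|g_{\mathbf W}-g_{\mathbf V}|. \tag{3}$$

**Lemma 1.** *Let $a:K\to\mathbb R$ be continuous and $\lambda>0$. Put*

$$p_\pm=\max_{\mathbf W}e^{a(\mathbf W)\pm2\lambda f_{\mathbf W}(Z)},\qquad q_\pm=\max_{\mathbf W}e^{a(\mathbf W)\pm2\lambda g_{\mathbf W}(Z)}.$$

*Then*

$$\mathbb E\max_{\mathbf W}e^{a(\mathbf W)+\lambda(f_{\mathbf W}(Z)-\mathbb Ef_{\mathbf W})}\;\le\;\tfrac12\mathbb E(p_++p_-)\;\le\;\mathbb Eq_+ . \tag{4}$$

*Proof.* By the AM–GM and Jensen inequalities,

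$$e^{\lambda(f_{\mathbf W}-\mathbb Ef_{\mathbf W})}\le\tfrac12e^{2\lambda f_{\mathbf W}}+\tfrac12\mathbb Ee^{-2\lambda f_{\mathbf W}}.$$

Hence the maximum in (4) is at most $\frac12p_++\frac12\mathbb Ep_-$, which gives the first inequality.

For the second, fix $Z$ and let $q=\max(q_+,q_-)$. By (3), $p_\pm\le q$. If $\mathbf W$ attains $p_+$ and $\mathbf V$ attains $p_-$, then (3) also gives

$$p_+p_-\le e^{a(\mathbf W)+a(\mathbf V)+2\lambda|g_{\mathbf W}-g_{\mathbf V}|}\le q_+q_- .$$

Expanding $(q-p_+)(q-p_-)\ge0$, we get

$$p_++p_-\le q+\frac{p_+p_-}{q}\le q+\frac{q_+q_-}{q}=q_++q_- . \tag{5}$$

Finally, $\mathbb Eq_-=\mathbb Eq_+$, because $-\mathbf X$ is distributed as $\mathbf X$. □

### 3.2 One Gaussian Matrix

We use Slepian's lemma ([10]; see also [7, Section 3.3]) in the following form. Let $P$ and $Q$ be centered Gaussian processes with continuous paths on a compact metric space. If $\mathbb EP_t^2=\mathbb EQ_t^2$ and $\mathbb EP_tP_{t'}\ge\mathbb EQ_tQ_{t'}$ for all $t,t'$, then $\Pr(\max P>x)\le\Pr(\max Q>x)$ for all $x$.

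**Lemma 2.** *For every $s>0$,*

$$\mathbb Ee^{s\|\mathbf G\|}\le e^{sD+s^2/2},\qquad \mathbb E\max_{\mathbf W}e^{(s/r)\langle\mathbf W-\mathbf W^o,\mathbf G\rangle}\le e^{sD+2s^2}. \tag{6}$$

*Proof.* Take standard Gaussians $\gamma\in\mathbb R$, $\boldsymbol\xi_1\in\mathbb R^{d_1}$ and $\boldsymbol\xi_2\in\mathbb R^{d_2}$, independent of each other and of $\mathbf G$. Following [8], we compare

$$P_{\mathbf u,\mathbf v}=\mathbf u^\top\mathbf G\mathbf v+\gamma,\qquad Q_{\mathbf u,\mathbf v}=\mathbf u^\top\boldsymbol\xi_1+\mathbf v^\top\boldsymbol\xi_2$$

over pairs of unit vectors. Both have variance 2, and the covariance of $P$ exceeds that of $Q$ by $(1-\mathbf u^\top\mathbf u')(1-\mathbf v^\top\mathbf v')\ge0$. Slepian's lemma gives

$$e^{s^2/2}\,\mathbb Ee^{s\|\mathbf G\|}\le\mathbb Ee^{s|\boldsymbol\xi_1|}\;\mathbb Ee^{s|\boldsymbol\xi_2|}.$$

In dimension $d$, use $|\boldsymbol\xi|\le(m+|\boldsymbol\xi|^2/m)/2$ with $m=\sqrt d+s$. Then

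$$\mathbb Ee^{s|\boldsymbol\xi|}\le e^{sm/2}(1-s/m)^{-d/2}=e^{sm/2}(1+s/\sqrt d)^{d/2}\le e^{s\sqrt d+s^2/2}.$$

This proves the first bound. By (2) and the Cauchy–Schwarz inequality, the second expectation in (6) is at most

$$\big(\mathbb Ee^{2s\|\mathbf G\|}\big)^{1/2}\big(\mathbb Ee^{-(2s/r)\langle\mathbf W^o,\mathbf G\rangle}\big)^{1/2}\le e^{sD+s^2}e^{s^2}.\qquad\square$$

## 4. EXCESS RISK BOUND

The two lemmas now give the corrected theorem.

**Theorem 1.** *In the model of Section 2, with probability at least $1-\delta$,*

$$R(\hat{\mathbf W})-R(\mathbf W^o)\le\frac{2BL}{\sqrt n}\max_i\Big(\frac1{w_i}\Big)\big(\sqrt{d_1}+\sqrt{d_2}\big)+8Lr\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{7}$$

*Proof.* We have $\sum_if_{\hat{\mathbf W}}(Z_i)\ge0$, and $-\mathbb Ef_{\mathbf W}=R(\mathbf W)-R(\mathbf W^o)$ for each $\mathbf W$. Therefore

$$\mathcal E\le\Delta:=\max_{\mathbf W}\frac1n\sum_{i=1}^n\big(f_{\mathbf W}(Z_i)-\mathbb Ef_{\mathbf W}\big).$$

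In $\mathbb Ee^{\lambda n\Delta}$, apply Lemma 1 to $Z_1,\dots,Z_n$ in turn. At each step, condition on the other samples and let $a$ be the sum of their current terms in the exponent. Since $\sum_i\mathbf X_i$ is distributed as $\sqrt n\,\mathbf G$, Lemma 2 then gives

$$\mathbb Ee^{\lambda n\Delta}\le\mathbb E\max_{\mathbf W}e^{2\lambda\sum_ig_{\mathbf W}(Z_i)}\le e^{sD+2s^2},\qquad s=2\lambda Lr\sqrt n .$$

By Markov's inequality,

$$\Pr\Big(\Delta>\frac{2Lr}{\sqrt n}(D+4s)\Big)\le e^{-2s^2}.$$

Choose $\lambda$ so that $s=\sqrt{\ln(1/\delta)/2}$. □

**Remark.** Suppose the sample mean $\bar{\mathbf X}$ is actually subtracted during training. By (2), each loss changes by at most $Lr\|\bar{\mathbf X}\|$, so $\mathcal E\le\Delta+2Lr\|\bar{\mathbf X}\|$. By (6) and Markov's inequality, $\sqrt n\|\bar{\mathbf X}\|\le D+\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$. For this variant we thus obtain twice the right side of (7), with probability at least $1-2\delta$. We do not claim the leading constant 2 for it.

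## 5. COMPARISONS

Nothing in this section is needed for Theorem 1.

### 5.1 Comparison with the Published Bound

We first show that the correction cannot be avoided.

**Proposition 1.** *Consider the hinge loss.*

*(a) Let $d_1=d_2=w_1=1$, $B=100$, $n=400$ and $\delta=e^{-7n}$. There is a label distribution for which (1) fails for every choice of $\hat{\mathbf W}$.*

*(b) In any dimensions, let the weights be non-decreasing, $r\ge10$, $\ln(1/\delta)\ge101D^2$ and $n=\lfloor\ln(1/\delta)\rfloor$. For some label distribution and some choice of $\hat{\mathbf W}$, (1) fails even with its last term multiplied by $r/8$.*

*Proof.* In both parts, $R(\mathbf W^o)\le R(\mathbf 0)=1$.

(a) Let $y$ be the sign of $X$, flipped independently with probability $1/4$. Then $\mathbb E[yX]=1/\sqrt{2\pi}>0.398$. Consider the event that all training labels are flipped, all $|X_i|<1/200$, and the labels are not all equal. Since $\Pr(|X|<1/200)>0.0039$, its probability exceeds

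$$(1-2^{1-n})(0.0039/4)^n>e^{-7n}.$$

On this event, $\hat R(W)=1+\frac Wn\sum_i|X_i|$ on $K=[-100,100]$, so $\hat W=-100$. Hence $\mathcal E\ge100\,\mathbb E[yX]>39$. The right side of (1) is only $20+\sqrt{3.5}<22$.

(b) Let $y$ be a fair sign independent of $\mathbf X$. Let $\mathbf W^*\in K$ have entry $r$ in position $(1,1)$ and zeros elsewhere. With probability greater than $0.46^n>\delta$, we have $y_i(\mathbf X_i)_{11}\ge1/10$ for all $i$. Then $\hat R(\mathbf W^*)=0$, and we choose $\hat{\mathbf W}=\mathbf W^*$. This gives

$$\mathcal E\ge r/\sqrt{2\pi}-1>0.29r.$$

Since $n\ge100D^2\ge400$, the two terms of (1) are at most $0.2r$ and $0.71$. Finally, $0.2r+0.71r/8<0.29r$. □

Example (a) does not depend on how the definitions in [1] are read. It works unchanged for the linear loss $1-yt$, which is how Eq. (17) of [1] is printed, up to an additive constant. It also survives literal centering. On the same event $|X_i-\bar X|<1/100$, and

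$$\sum_iy_i(X_i-\bar X)=\sum_i(y_i-\bar y)X_i<0,$$

so $\hat W$ is still $-100$. Centering inside $R$ leaves at least the fraction $1-1/n$ of $\mathbb E[yX]$, so $\mathcal E>39$ still holds.

We next lower the leading constant, which recovers (1) for large constraint sets as well.

**Theorem 2.** *In the model of Section 2, with probability at least $1-\delta$,*

$$\mathcal E\le\frac{\sqrt2\,Lr}{\sqrt n}\Big(D+\sqrt{8\ln(2/\delta)}\Big). \tag{8}$$

*Moreover, (1) holds whenever $Lr\le1/8$ or $\ln(2/\delta)\le D^2/47$.*

*Proof.* Take $2n$ independent samples and independent fair signs $\varepsilon_i$. Apply the second inequality of (4), with $\lambda/2$ in place of $\lambda$, to each sample in turn. Lemma 2 then gives

$$\mathbb E\max_{\mathbf W}\exp\Big(\lambda\sum_{i=1}^{2n}\varepsilon_if_{\mathbf W}(Z_i)\Big)\le e^{sD+2s^2},\qquad s=\lambda Lr\sqrt{2n}. \tag{9}$$

With probability at least $1/2$, the number $k$ of positive signs is at most $n$. Given such signs, the sum in (9), as a process in $\mathbf W$, has the same law as

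$$S(\mathbf W)=\sum_{i\in I}f_{\mathbf W}(Z_i)-\sum_{j=1}^{2n-k}f_{\mathbf W}(Z_j').$$

Here $I$ is an independent uniform $k$-subset of $\{1,\dots,n\}$, and the $Z_j'$ are fresh samples. Given the training samples, $S(\hat{\mathbf W})$ has mean

$$k\big(\hat R(\mathbf W^o)-\hat R(\hat{\mathbf W})\big)+(2n-k)\mathcal E\ge n\mathcal E .$$

By Jensen's inequality, the left side of (9) is therefore at least $\frac12\mathbb Ee^{\lambda n\mathcal E}$. Markov's inequality with $s=\sqrt{\ln(2/\delta)/2}$ gives (8).

If $Lr\le1/8$, then (7) implies (1). If $\ln(2/\delta)\le D^2/47$, then (8) implies (1), since $\sqrt2(1+\sqrt{8/47})<2$. □

For the hinge loss and non-decreasing weights, which is the setting of [1], these two conditions match Proposition 1(b) up to absolute constants. We do not determine the exact thresholds.

### 5.2 Comparison with Existing Proofs

Table 1 lists the results on which each route relies.

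**Table 1: Ingredients of the proofs**

| | Bounded loss, as used in [1] | Unbounded loss, via [5, 6] | Exponential moments, via [7] | Theorem 1 |
|---|---|---|---|---|
| Ghost sample and random signs | yes | yes | yes | no |
| Contraction theorem | for means | for means | for convex functions | replaced by (5) |
| Concentration theorem | Hoeffding, McDiarmid | extensions of McDiarmid | Gaussian | none |
| Gaussian input | Gordon's bound | Gordon's bound | Gordon's bound | Slepian's lemma |
| Covers the hinge loss here | no | yes | yes | yes |

Gordon's bound $\mathbb E\|\mathbf G\|\le D$ is itself derived from a Slepian-type comparison [9], so our one quoted result already underlies the other routes. The dual norm lemma of [1] is not used.

Several ideas come from earlier work. Replacing one coordinate at a time is how the contraction inequality is proved in [5, 7], and the paper [11] uses contraction inside an exponential moment. The result of iterating Lemma 1 also follows from symmetrization and the one-sided inequality in the proof of [7, Theorem 4.12]. What we add is the direct derivation. The AM–GM inequality takes the place of the ghost sample. Inequality (5), the two-term case of the classical fact that weak log-majorization implies weak majorization, takes the place of the case analysis in [7].

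The first bound of Lemma 2 is known, and is usually obtained from Gordon's bound and Gaussian concentration (compare [9, Theorem II.13]). Theorem 2 is closest to [2, Lemma 3] and to the paper [12], which compare balanced signs with independent signs in expectation. Averaging over random subsets is also used in [12].

## 6. CONCLUSION

For independent standard Gaussian features and no bias term, a corrected excess risk bound for the bilinear classifier follows from one replacement inequality and one Gaussian comparison. It keeps the leading term of [1] and multiplies the confidence term by $8Lr$. The published inequality is false in general, but it holds in this model when $Lr\le1/8$ or $\ln(2/\delta)\le D^2/47$. Since the proofs of the upper bounds use the constraint only through compactness and (2), they apply to any nonempty compact subset of the nuclear norm ball of radius $r$.
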